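# On intersections of arbitrarily many mixing sets with shared continuous variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the intersection of any number of mixing sets that share their binary variables and, through an arbitrary rational matrix, their continuous variables. The continuous variables range over a pointed rational polyhedron on which the rows of the matrix are bounded below. This set is the big-M formulation of a joint chance constraint with $m$ right-hand side scenarios, without its knapsack row. For every fixed matrix and polyhedron, we determine the worst-case size of an ideal extended formulation up to an absolute constant factor in the exponent. The size is governed by one integer $\kappa$, the conflict dimension, which is read off the faces of the polyhedron: $O(m^{4\kappa+1})$ inequalities always suffice, and $m^{\kappa/2-o(1)}$ are necessary for some scenarios. The lower exponent is exact for systems of at least two two-sided bounds. Under the Exponential Time Hypothesis, the exponent of linear optimization also grows linearly in $\kappa$. Polymatroid inequalities give the convex hull for all individually feasible scenarios precisely when $\kappa=0$. In that case optimization is polynomial even if the matrix and the polyhedron are part of the input. For $\kappa=1$ this problem is NP-hard.

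**Keywords** Mixing sets · Joint and two-sided chance constraints · Convex hull · Extended formulations · Submodularity

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be a nonempty pointed rational polyhedron, $A$ a rational $t\times n$ matrix, and $\mathbf b$ a rational vector such that $A\mathbf x\ge\mathbf b$ on $X$. Given *scenarios* $\mathbf r^1,\dots,\mathbf r^m\in\mathbb R^t$, let $\mathcal P$ be the set of solutions $(\mathbf x,\mathbf z)$ of

$$
\begin{aligned}
&A\mathbf x+(\mathbf r^j-\mathbf b)z_j\ge \mathbf r^j, && j=1,\dots,m, &&\text{(1a)}\\
&\mathbf x\in X, && &&\text{(1b)}\\
&\mathbf z\in\{0,1\}^m. && &&\text{(1c)}
\end{aligned}
$$

Thus $z_j=0$ enforces $A\mathbf x\ge\mathbf r^j$, and $z_j=1$ enforces nothing. Each row of $A$ produces a mixing set, and $\mathcal P$ is the intersection of these $t$ sets. We call the pair $(X,A)$ the *model*.

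The convex hull of one mixing set is given by the star, or mixing, inequalities [1,10]. These also suffice for several mixing sets with independent continuous variables [1]. Liu, Kılınç-Karzan and Küçükyavuz [17] showed that shared continuous variables create new facets. They described the hull for the two rows $y_p+y_d$ and $y_p-y_d$ under a sign assumption on the scenarios, and they posed the case of general coefficients on several shared variables as an open problem. Kılınç-Karzan, Küçükyavuz and Lee [14] explained these results through submodularity. They also determined the data for which mixing and aggregated mixing inequalities suffice when there is one linking constraint. See [23] for general integer variables.

For a general model, one can branch on the value of every row, as in the disjunctive formulations of [15]. This gives an extended formulation of size $O(m^{t+1})$. To our knowledge, it has not been known which models require a large exponent. We answer this question for all models.

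Move $\mathbf x$ within a face of $X$ while holding some rows of $A\mathbf x$ constant. The remaining rows are *in conflict* if none of them can increase unless another decreases. The *conflict dimension* $\kappa=\kappa(X,A)$ is the largest number of degrees of freedom that $A\mathbf x$ can have in such a situation (Definition 2.1). Let $\mathrm{xc}_m(X,A)$ be the maximum, over all choices of at most $m$ scenarios, of the least number of inequalities in an extended formulation of $\operatorname{conv}(\mathcal P)$.

**Theorem 1.1** *For every model $(X,A)$ as above, there are constants $c_1,c_2>0$, depending only on the model, such that for all $m\ge2$,*

$$
c_1\left(\frac{\sqrt m}{\log m}\right)^{\kappa}\;\le\;\mathrm{xc}_m(X,A)\;\le\;c_2\,m^{4\kappa+1}.
$$

Neither exponent depends on the number of rows, variables or deterministic constraints. In particular, the models of a class have ideal formulations with a common exponent of $m$ if and only if $\kappa$ is bounded on the class. We obtain bounds of the same type for semidefinite formulations and, under the Exponential Time Hypothesis, for running time.

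We use the following notation. We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for a unit vector. The componentwise maximum and minimum are $\vee$ and $\wedge$. The support $\operatorname{supp}(g)$ of an affine function is the set of variables with a nonzero coefficient. The least number of inequalities in an extended formulation of $Q$ is $\mathrm{xc}(Q)$. Constants hidden by $O(\cdot)$ may depend on the model, but never on the scenarios.

### 1.1 Joint chance-constrained programs with right-hand side uncertainty

Suppose that a random vector $\mathbf r$ equals $\mathbf r^j$ with probability $\delta_j$. The requirement $\mathbb P(A\mathbf x\ge\mathbf r)\ge1-\epsilon$, $\mathbf x\in X$, is modeled by (1) together with the knapsack row $\sum_j\delta_jz_j\le\epsilon$ [18]. As in [14,17], we leave this row out of $\mathcal P$. Inequalities that use it are developed in [7,15,18,24]. Every valid inequality for $\mathcal P$ is valid for the chance-constrained program. Linear optimization over $\mathcal P$ is the problem that results when the knapsack row is dualized, or when risk is priced in the objective.

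### 1.2 Two-sided chance-constrained programs

The simplest conflict is a quantity that scenarios bound from both sides. Such constraints motivated [17]. A system of $d$ two-sided bounds on separate variables has $\kappa=d$, and for $d\ge2$ we show that its exponent is exactly $d/2$. Theorem 1.1 therefore says that, up to a constant factor in the exponent, every model is as hard as $\kappa$ two-sided constraints.

### 1.3 Outline

Section 2 defines $\kappa$ and computes it for several models. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1, with their consequences for optimization. Section 5 treats $\kappa=0$ and $\kappa=1$ when the model is part of the input. Section 6 lists open questions.

## 2 Problem setup and the conflict dimension

For $V\subseteq[m]$, let $X_V=\{\mathbf x\in X: A\mathbf x\ge\mathbf r^j\ \forall j\in V\}$. The points of $\mathcal P$ are the pairs $(\mathbf x,\mathbf z)$ with $\mathbf x\in X_V$ for $V=\{j:z_j=0\}$. We call such a point *basic* if $\mathbf x$ is a vertex of $X_V$.

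**Observation 2.1** *The set $\operatorname{conv}(\mathcal P)$ is the sum of the convex hull of the basic points and the cone $\operatorname{rec}(X)\times\{\mathbf 0\}$. In particular, it is a polyhedron.*

*Proof* Since $A\mathbf x$ is bounded below on $X$, we have $A\mathbf d\ge\mathbf 0$ for all $\mathbf d\in\operatorname{rec}(X)$. Hence every nonempty $X_V$ is a pointed polyhedron with recession cone $\operatorname{rec}(X)$. □

For a nonempty face $F$ of $X$, define the subspace

$$
L_F=\{A(\mathbf x-\mathbf x'):\mathbf x,\mathbf x'\in\operatorname{aff}(F)\}\subseteq\mathbb R^t .
$$

For a subspace $L\subseteq\mathbb R^t$ and $I\subseteq[t]$, let $L[I]=\{\mathbf v\in L: v_i=0\ \forall i\notin I\}$.

**Definition 2.1** A subspace is *conflicting* if its only nonnegative vector is $\mathbf 0$. The *conflict dimension* $\kappa(X,A)$ is the largest dimension of a conflicting subspace $L_F[I]$, over all nonempty faces $F$ of $X$ and all $I\subseteq[t]$.

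*Example 2.1*

(i) The set of [17] has rows $y_p+y_d$ and $y_p-y_d$ on $X=\{y_p\ge0,\ 0\le y_d\le u_d\}$. Here $\kappa=1$, and the only face in conflict is the edge $y_p=0$. The new inequalities of [17] are exactly lower bounds on $y_p$.

(ii) If $A$ is the identity and $X=\mathbb R^t_+$, then $\kappa=0$. The linking constraint $\sum_ix_i\ge1$ of [14] raises $\kappa$ to $t-1$.

(iii) In capacitated production planning, $X$ is a box and row $i$ is $x_1+\dots+x_i$. Each $L_F[I]$ is defined by equations $v_i=v_{i-1}$ and $v_i=0$, so it is spanned by nonnegative vectors. Hence $\kappa=0$.

(iv) If $X=[0,1]^d$ and the rows are $\pm x_1,\dots,\pm x_d$, then $\kappa=d$.

(v) Let $A$ be the identity and $X=\{\mathbf x\ge\mathbf 0: x_i+x_{i'}\ge1\ \forall i\ne i'\}$, with $t\ge2$. At any point, the tight pairs form a star or a clique. The coordinates in these pairs have at most one degree of freedom, and all other coordinates vanish on a conflicting $L_F[I]$. Hence $\kappa=1$, although all pairs of rows are linked.

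The next lemma finds conflicts in a triangular system of equations.

**Lemma 2.1** *Suppose that $L_F=\{\mathbf v:(\boldsymbol\lambda^k)^\top\mathbf v=0\ \forall k\in[p]\}$ for a face $F$, and that each set*

$$
S_k=\operatorname{supp}(\boldsymbol\lambda^k)\setminus\bigcup_{l<k}\operatorname{supp}(\boldsymbol\lambda^l)
$$

*is nonempty. Let $I_k$ be a largest subset of $S_k$ on which $\boldsymbol\lambda^k$ has constant sign. Then $\kappa\ge\sum_k(|I_k|-1)$.*

*Proof* Let $I=\bigcup_kI_k$. Then $\dim L_F[I]\ge|I|-p$. Suppose that $\mathbf v\in L_F[I]$ is nonnegative and nonzero, and let $k$ be the first index for which $\operatorname{supp}(\mathbf v)$ meets $I_k$. Then $(\boldsymbol\lambda^k)^\top\mathbf v=\sum_{i\in I_k}\lambda^k_iv_i\ne0$, a contradiction. So $L_F[I]$ is conflicting. □

## 3 An ideal formulation for the set $\mathcal P$

A *closure polytope* is a subset of a unit cube defined by inequalities $u\le u'$ between variables and by fixing variables to 0 or 1. Its constraint matrix is totally unimodular, and linear optimization over it is a minimum cut problem. The main result of this section is the following.

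**Theorem 3.1** *Fix a model. For any $m$ scenarios, $\operatorname{conv}(\mathcal P)$ is the sum of $\operatorname{rec}(X)\times\{\mathbf 0\}$ and the convex hull of $O(m^{4\kappa})$ polytopes. Each of these is an affine image of a closure polytope with $O(m)$ variables and constraints. Consequently, $\mathrm{xc}_m(X,A)=O(m^{4\kappa+1})$, and linear optimization over $\mathcal P$ reduces to $O(m^{4\kappa})$ minimum cut problems with $O(m)$ arcs each.*

The plan is to fix at most $4\kappa$ rows, so that each remaining constraint has at most one positive and one negative coefficient. Example 2.1(v) shows that this cannot be done for all constraints of $X$ at once. We therefore choose the rows separately for each point of $X$. We then strengthen the constraints that have the desired form until they imply all the others.

### 3.1 Coordinates on the faces of $X$

A *chart* is a pair $(F,B)$, where $F$ is a nonempty face of $X$, $B\subseteq[t]$, and the rows in $B$ define a bijection $\mathbf x\mapsto A_B\mathbf x$ from $\operatorname{aff}(F)$ to $\mathbb R^B$. The number of charts depends only on the model. Let $\Gamma_i=\{r_i^1,\dots,r_i^m\}$ and $\Gamma_B=\prod_{i\in B}\Gamma_i$.

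**Observation 3.1** *For every basic point $(\mathbf x,\mathbf z)$, there is a chart $(F,B)$ with $\mathbf x\in F$ and $A_B\mathbf x\in\Gamma_B$.*

*Proof* Let $F$ be the face that contains $\mathbf x$ in its relative interior. Consider the rows for which some constraint of an enforced scenario is tight at $\mathbf x$. Since $\mathbf x$ is a vertex of $X_V$, these rows determine $\mathbf x$ within $\operatorname{aff}(F)$. Take $B$ to be a minimal subset of them with this property. □

Fix a chart, and use $\mathbf y=A_B\mathbf x$ as coordinates. Then $\mathbf x=\mathbf x(\mathbf y)$ is affine, and so is the value $\alpha_i(\mathbf y)$ of each row $i\in[t]$. The polyhedron $Y=A_BF$ is full-dimensional in $\mathbb R^B$. Fix a finite set $\mathcal G$ of rational affine functions with

$$
Y=\{\mathbf y:g(\mathbf y)\ge0\ \forall g\in\mathcal G\}.
$$

Let $J\subseteq B$. An affine function is *$J$-monotone* if, outside $J$, it has at most one positive and at most one negative coefficient. It is *$J$-simple* if, outside $J$, it has at most one positive and no negative coefficient. Both properties persist when $J$ grows.

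### 3.2 Covering a face by monotone systems

Given $\mathbf p\in Y$, we construct a set $J$ in two phases.

*Phase 1.* Start with $J=\emptyset$. While some $\alpha_i$ is not $J$-simple, select the first such row and add $\operatorname{supp}(\alpha_i)$ to $J$. Only rows outside $B$ can be selected. Call the resulting set $J_0$, and let $Y_0=Y$.

*Phase 2.* For $k=0,1,\dots$, let $\mathcal G_k$ consist of the members of $\mathcal G$ that define nonempty facets of $Y_k$. If all of them are $J_k$-monotone, stop with $s=k$ and $J=J_k$. Otherwise, among the members of $\mathcal G_k$ that are not $J_k$-monotone, let $g_{k+1}$ be one with the *smallest value at $\mathbf p$*. Set

$$
Y_{k+1}=\{\mathbf y\in Y_k:g_{k+1}(\mathbf y)=0\},\qquad J_{k+1}=J_k\cup\operatorname{supp}(g_{k+1}).
$$

The point $\mathbf p$ need not belong to $Y_k$ for $k\ge1$. Each $g_k$ involves a variable that no earlier one involves, and each step lowers the dimension by one. Therefore $s\le t$, and

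$$
\operatorname{aff}(Y_k)=\{\mathbf y:g_1(\mathbf y)=\dots=g_k(\mathbf y)=0\}. \tag{2}
$$

**Lemma 3.1** *We have $|J|\le4\kappa$. This holds whichever non-monotone members of the sets $\mathcal G_k$ are selected in Phase 2.*

*Proof* Let $F'$ be the face of $X$ that corresponds to $Y_s$. By (2), the space $L_{F'}$ is defined by the equations

$$
v_i-\nabla\alpha_i^\top\mathbf v_B=0\quad(i\notin B),\qquad \nabla g_k^\top\mathbf v_B=0\quad(k\in[s]).
$$

List first the equations selected in the two phases, in the order of selection, and then the others. Lemma 2.1 applies to this list, because for $i\notin B$ the variable $v_i$ occurs only in its own equation.

By the selection rules, each selected equation has two coefficients of the same sign in its set $S_k$. For such an equation,

$$
|I_k|-1\ge|I_k|/2\ge|S_k|/4 .
$$

The sets $S_k$ of the selected equations cover $J$. Hence $\kappa\ge|J|/4$. □

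Let $\gamma_0=0$ and $\gamma_k=\max_{l\le k}g_l(\mathbf p)$. For a positive integer $M$, define

$$
\Theta=\{a\gamma_k/M:\ a\in\{0,1,\dots,M^2\},\ k\in\{0,\dots,s\}\}.
$$

For $h\in\mathcal G$, let $\theta_h$ be the largest element of $\Theta$ that does not exceed $h(\mathbf p)$. Finally, let

$$
Z(\mathbf p)=\{\mathbf y\in\mathbb R^B:\ \mathbf y_J=\mathbf p_J,\ \ h(\mathbf y)\ge\theta_h\ \text{ for all $J$-monotone } h\in\mathcal G\}. \tag{3}
$$

The constraints that are not $J$-monotone are absent from (3). The next lemma, which is the key step, shows that they are implied.

**Lemma 3.2** *There is an integer $M$, depending only on the model, such that $\mathbf p\in Z(\mathbf p)\subseteq Y$ for every chart and every $\mathbf p\in Y$.*

*Proof* The relation $\mathbf p\in Z(\mathbf p)$ is immediate.

The face $Y_k$ is described by the equations (2) and the inequalities $h\ge0$ for $h\in\mathcal G_k$. Every $g\in\mathcal G$ is nonnegative on $Y_k$. By Farkas' lemma, there is an identity of affine functions on $\mathbb R^B$,

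$$
g=\mu_0+\sum_{h\in\mathcal G_k}\mu_hh+\sum_{l=1}^k\nu_lg_l,\qquad \mu_0\ge0,\ \ \mu_h\ge0. \tag{4}
$$

There are finitely many possibilities for the chart, the function $g$ and the sequence $g_1,\dots,g_k$. Fix one identity (4) for each. Choose an integer $K\ge2$ such that, in all of them,

$$
\sum_h\mu_h\le K,\qquad \sum_l|\nu_l|\le K,\qquad \mu_h\ge1/K\ \text{ whenever }\mu_h>0 .
$$

Let $D=K(K+1)$ and $M=KD^t$. Take $\mathbf y\in Z(\mathbf p)$ and $g\in\mathcal G$. We must show that $g(\mathbf y)\ge0$.

Let $k$ be the largest index in $\{0,\dots,s\}$ such that $g_l(\mathbf p)\le D^lg(\mathbf p)$ for all $l\in[k]$. Then

$$
\gamma_k\le D^kg(\mathbf p). \tag{5}
$$

Use the identity (4) for this $k$, and let $\mathcal H=\{h\in\mathcal G_k:\mu_h>0\}$.

We first claim that every $h\in\mathcal H$ is $J$-monotone. If $k=s$, this follows from the stopping rule. If $k<s$, evaluate (4) at $\mathbf p$, where all members of $\mathcal G$ are nonnegative. By (5) and the choice of $k$,

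$$
h(\mathbf p)\le K\big(g(\mathbf p)+K\gamma_k\big)\le D^{k+1}g(\mathbf p)<g_{k+1}(\mathbf p).
$$

Since $g_{k+1}$ has the smallest value at $\mathbf p$ among the members of $\mathcal G_k$ that are not $J_k$-monotone, $h$ is $J_k$-monotone. This proves the claim.

It follows that $h(\mathbf y)\ge\theta_h\ge0$ for all $h\in\mathcal H$. Also, $g_l(\mathbf y)=g_l(\mathbf p)$ for all $l$, because $\operatorname{supp}(g_l)\subseteq J$. There are two cases.

- Suppose that $h(\mathbf p)\ge M\gamma_k$ for some $h\in\mathcal H$. Since $M\gamma_k\in\Theta$, we have $\theta_h\ge M\gamma_k$. Then (4) and $M\ge K^2$ give
$$g(\mathbf y)\ge M\gamma_k/K-K\gamma_k\ge0.$$
- Otherwise, $\theta_h\ge h(\mathbf p)-\gamma_k/M$ for all $h\in\mathcal H$. Comparing (4) at $\mathbf y$ and at $\mathbf p$, and using (5), gives
$$g(\mathbf y)\ge g(\mathbf p)-K\gamma_k/M\ge g(\mathbf p)(1-KD^k/M)\ge0.$$

Thus $\mathbf y\in Y$. □

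### 3.3 Outer description of $\operatorname{conv}(\mathcal P)$ in an extended space

It remains to convexify each piece. We use the threshold encoding of monotone two-variable inequalities due to Hochbaum and Naor [11]. For mixing sets with independent continuous variables, a reduction to a closure problem is given in [19].

**Lemma 3.3** *Let $Z$ have the form (3), where $\mathbf p_J\in\Gamma_J$ and every $\alpha_i$ is $J$-simple. Define*

$$
\mathcal P_Z=\{(\mathbf x(\mathbf y),\mathbf z):\ \mathbf y\in Z\cap\Gamma_B,\ \mathbf z\in\{0,1\}^m,\ z_j=0\Rightarrow A\mathbf x(\mathbf y)\ge\mathbf r^j\}.
$$

*Then $\operatorname{conv}(\mathcal P_Z)$ is an affine image of a closure polytope with $O(m)$ variables and constraints.*

*Proof* For $i\in B\setminus J$ and $\rho\in\Gamma_i$, let the binary variable $u_{i\rho}$ indicate that $y_i\ge\rho$. Require $u_{i\rho}$ to be nonincreasing in $\rho$ and to equal 1 for the least $\rho$. Then $\mathbf y$ is an affine function of $\mathbf u$. Let $q_j=1-z_j$.

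On the grid, a condition $\beta y_i\ge\theta$ with $\beta\ge0$ is always true, always false, or equivalent to $u_{i\rho}=1$ for one $\rho$. After $\mathbf y_J$ is substituted, each inequality in (3) reads $\beta y_i-\beta'y_{i'}\ge\theta$ with $\beta,\beta'\ge0$, where either term may be absent. If the second term is absent, this is a condition of the kind just described. Otherwise it is equivalent on the grid to the implications

$$
u_{i'\rho}=1\ \Rightarrow\ \beta y_i\ge\theta+\beta'\rho\qquad(\rho\in\Gamma_{i'}).
$$

The scenario constraints are the $tm$ implications $q_j=1\Rightarrow\alpha_i(\mathbf y)\ge r_i^j$. Their conclusions have the same form, because $\alpha_i$ is $J$-simple.

Each implication is therefore void, fixes a variable, or is an inequality between two variables. The resulting closure polytope is integral, and its integer points map onto $\mathcal P_Z$. □

*Proof of Theorem 3.1* Consider the sets $Z(\mathbf p)$ for all charts and all $\mathbf p\in Y\cap\Gamma_B$. By Lemma 3.2, each $\mathcal P_{Z(\mathbf p)}$ is contained in $\mathcal P$. By Observation 3.1 and Lemma 3.2, every basic point belongs to one of these sets.

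The set $Z(\mathbf p)$ is determined by the chart, the sequence $g_1,\dots,g_s$, the pairs $(a,k)$ that specify the numbers $\theta_h$, and the vector $\mathbf p_J$. Indeed, $\mathbf p_J$ determines every $\gamma_k$. The first three items have $O(1)$ possible values. The last has at most $m^{4\kappa}$, by Lemma 3.1. The first assertion now follows from Observation 2.1 and Lemma 3.3.

For polytopes $Q_i$, Balas' theorem [2] gives $\mathrm{xc}(\operatorname{conv}\bigcup_iQ_i)\le\sum_i(\mathrm{xc}(Q_i)+1)$. The recession cone adds $O(1)$ inequalities. This proves the size bound.

To optimize, first test for unboundedness on $\operatorname{rec}(X)$. Then enumerate the four items, allowing any selection of non-monotone facets in Phase 2. Discard the sets $Z$ that are not contained in $Y$, which takes linear programs of constant size. Solve one minimum cut problem for each remaining set. □

*Remark 3.1* Since $J\subseteq B$, the number $4\kappa$ in Theorem 3.1 can be replaced by $\min\{4\kappa,\operatorname{rank}A\}$.

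## 4 How large must an ideal formulation be?

We now show that every model has scenarios that realize its conflict dimension. For $\mathbf u\in[N]^k$, let $\boldsymbol\delta^{\mathbf u}\in\{0,1\}^{[k]\times[N]}$ have its ones in the positions $(i,u_i)$. Define

$$
Q_{k,N}=\operatorname{conv}\{\boldsymbol\delta^{\mathbf u}(\boldsymbol\delta^{\mathbf u})^\top:\mathbf u\in[N]^k\}.
$$

This is the polytope of $k$-cliques in a complete $k$-partite graph.

We construct faces in steps. To *tighten* an inequality that is valid for the points of $\mathcal P$ retained so far is to retain only those that satisfy it with equality. After any number of steps, the convex hull of the retained points is a face of $\operatorname{conv}(\mathcal P)$.

**Proposition 4.1** *Fix a model with $\kappa\ge1$. For every $N\ge2$, there are $O(N^2)$ scenarios for which a face of $\operatorname{conv}(\mathcal P)$ maps affinely onto $Q_{\kappa,N}$.*

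*Proof* Let $W=L_F[I]$ be conflicting and of dimension $\kappa$. By Stiemke's lemma, there is a rational vector $\boldsymbol\lambda$, with all entries positive, that is orthogonal to $W$. Renumber the rows so that $W$ projects bijectively onto the first $\kappa$ coordinates.

Since $W$ is rational, there is a positive integer $\Delta$ with the following property. For every $\mathbf u\in\mathbb Z^\kappa$, the vector $\mathbf w(\mathbf u)\in W$ whose first $\kappa$ coordinates are $\Delta\mathbf u$ is integral. Let $R=CN$, where the integer $C$ depends only on the model and $\|\mathbf w(\mathbf u)\|_\infty\le R$ on $[N]^\kappa$.

Take a rational point $\mathbf x^0$ in the relative interior of $F$. Choose a rational $\eta>0$ such that $A\mathbf x^0+\mathbf w\in AF$ for all $\mathbf w\in W$ with $\|\mathbf w\|_\infty\le\eta$. We work with the rescaled rows

$$
\mathbf v=(R/\eta)\,A(\mathbf x-\mathbf x^0).
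$$

Let $U_i=\{-R,\dots,R\}$ for $i\in I$, and $U_i=\{0\}$ for $i\notin I$. Let $E=\{(i,a):i\in[t],\ a\in U_i\}$. For $e=(i,a)\in E$, let $\chi_e\in\{0,1\}$ indicate that $v_i\ge a$.

For each ordered pair $e=(i,a)$, $e'=(i',a')$ in $E$, including $e=e'$, create a scenario that requires exactly $v_i\ge a$ and $v_{i'}\ge a'$. Its other entries are those of $\mathbf b$. Write $q_{ee'}=1-z_{ee'}$. There are $|E|^2=O(N^2)$ scenarios, and (1a) says that $q_{ee'}\le\chi_e\chi_{e'}$. We proceed in four steps.

(a) Restrict to $\mathbf x\in F$, and to $q_{ee}=1$ for $e=(i,\min U_i)$, $i\in[t]$.

(b) For each $i$, the inequality

$$
\sum_{a\in U_i}q_{(i,a)(i,a)}\le v_i-\min U_i+1
$$

is now valid. Tighten it. Then $v_i\in U_i$ for all $i$, and $q_{ee}=\chi_e$ for all $e$. In particular $\mathbf v\in L_F[I]=W$, so $\boldsymbol\lambda^\top\mathbf v=0$. Hence

$$
\sum_{(i,a)\in E}\lambda_i\chi_{(i,a)}=\sum_{i}\lambda_i(1-\min U_i)=:\Lambda
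$$

is constant.

(c) It follows that

$$
\sum_{e=(i,a)}\ \sum_{e'=(i',a')}\lambda_i\lambda_{i'}\,q_{ee'}\le\Lambda^2 \tag{6}
$$

is valid. Tighten it. Since $\boldsymbol\lambda$ is positive, this forces $q_{ee'}=\chi_e\chi_{e'}$ for all pairs.

(d) For $i\le\kappa$, the indicator of $v_i=a$ is $\chi_{(i,a)}-\chi_{(i,a+1)}$, with $\chi_{(i,R+1)}=0$. This is a nonnegative linear function of $\mathbf q$. Set it to zero whenever $a\notin\{\Delta,2\Delta,\dots,N\Delta\}$.

Every retained point has $\mathbf v=\mathbf w(\mathbf u)$ for some $\mathbf u\in[N]^\kappa$. Conversely, for each such $\mathbf u$, the choice of $\eta$ gives an $\mathbf x\in F$ with $\mathbf v=\mathbf w(\mathbf u)$. With $q_{ee'}=\chi_e\chi_{e'}$, this point survives all four steps. Finally, by (c), every product of two indicators from (d) is linear in $\mathbf q$. These products give the required map. □

A bound of $N^{ck}$ for a closely related polytope, with an unspecified constant $c>0$, is due to Gajarský, Hliněný and Tiwary [8]. We need the exact exponent.

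**Lemma 4.1** *For every $k\ge1$, there is $c>0$ such that $\mathrm{xc}(Q_{k,N})\ge c\,(N/\log N)^k$ for all $N\ge2$.*

*Proof* See Appendix A. □

*Proof of Theorem 1.1* The upper bound is Theorem 3.1. The lower bound is trivial for $\kappa=0$. For $\kappa\ge1$ and large $m$, apply Proposition 4.1 with $N$ proportional to $\sqrt m$. Passing to a face or to an affine image does not increase $\mathrm{xc}$, so Lemma 4.1 gives the bound. Small values of $m$ are covered by decreasing $c_1$. □

The factor $1/2$ in the lower exponent cannot be increased.

**Proposition 4.2** *For the two-sided model of Example 2.1(iv) with $d\ge2$, we have $\mathrm{xc}_m(X,A)=m^{d/2+o(1)}$.*

*Proof* See Appendix B. □

Proposition 4.1 also limits semidefinite formulations and algorithms.

**Corollary 4.1**

(i) *For every model with $\kappa\ge3$, there are $c>0$ and instances with at most $m$ scenarios for which every semidefinite extended formulation of $\operatorname{conv}(\mathcal P)$ has matrix order at least $c\,(\sqrt m/\log m)^{(\kappa-2)/4}$.*

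(ii) *Assume the Exponential Time Hypothesis. There are absolute constants $\delta>0$ and $\kappa_0$ such that no fixed model with $\kappa\ge\kappa_0$ admits linear optimization over $\mathcal P$ in time $O(m^{\delta\kappa})$, even for data with $O(\log m)$ bits per number.*

*Proof* (i) Let $k\in\{\kappa-1,\kappa\}$ be odd. Consider the matrix with entries

$$
\Big(\frac k2-\sum_{a\in S}\xi_a\Big)^2-\frac14,
$$

indexed by the $k$-subsets $S\subseteq[N]$ and the vectors $\boldsymbol\xi\in\{0,1\}^N$. By [16, Theorems 1.8 and 1.12], its positive semidefinite rank is at least a constant times $(N/\log N)^{(k-1)/4}$. Its entries are values of nonnegative affine functions at vertices of $Q_{k,N}$, which is a projection of $Q_{\kappa,N}$. A semidefinite formulation of order $\sigma$ bounds the positive semidefinite rank of such a matrix by $\sigma+1$; see [16, Proposition 1.10]. Now apply Proposition 4.1.

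(ii) Under the hypothesis, there is $\delta_0>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\delta_0\nu})$ [12]. Split the vertices into $\kappa$ nearly equal parts. Index the colorings of each part by $[N]$, where $N=3^{\lceil\nu/\kappa\rceil}$, allowing repetitions. The number of monochromatic edges is then a linear function on $Q_{\kappa,N}$. Let $\phi_5$ be the corresponding function of $\mathbf q$.

Let $\phi_1,\dots,\phi_4$ be the sums of the slacks tightened in steps (a)–(d). Since the model is fixed, the five functions can be scaled to take integer values of size $N^{O(1)}$ at all basic points. None of them decreases along $\operatorname{rec}(X)$. Take an integer $T$ larger than twice all these absolute values. Minimizing $\sum_lT^{5-l}\phi_l$ then minimizes $(\phi_1,\dots,\phi_5)$ lexicographically over the basic points. So the optimal value is zero if and only if the graph is 3-colorable.

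The instance has $m=O(3^{2\nu/\kappa})$ scenarios and can be written in time $O(m^2)$. The assumed algorithm would decide 3-colorability in time $O(3^{2\delta\nu}+3^{4\nu/\kappa})$. This is a contradiction when $\delta$ is small and $\kappa$ is large. □

## 5 When do polymatroid inequalities describe $\operatorname{conv}(\mathcal P)$?

For a vector $\mathbf c$ such that $\mathbf c^\top\mathbf x$ is bounded below on $X$, let

$$
f_{\mathbf c}(V)=\min\{\mathbf c^\top\mathbf x:\mathbf x\in X_V\},
$$

with value $+\infty$ if $X_V$ is empty. Suppose that $f_{\mathbf c}$ is finite. For a permutation $\pi$ of $[m]$, let $V_k=\{\pi_1,\dots,\pi_k\}$ and consider the *polymatroid inequality*

$$
\mathbf c^\top\mathbf x+\sum_{k=1}^m\big(f_{\mathbf c}(V_k)-f_{\mathbf c}(V_{k-1})\big)z_{\pi_k}\ \ge\ f_{\mathbf c}([m]). \tag{7}
$$

It was shown in [14] that the mixing inequalities and those of [17] arise in this way. By classical results of Edmonds and Lovász, the inequalities (7) are valid for all $\pi$ if and only if $f_{\mathbf c}$ is submodular. In that case, together with $\mathbf 0\le\mathbf z\le\mathbf 1$, they imply every valid inequality whose continuous part is $\mathbf c^\top\mathbf x$; see [14, Sect. 2.1].

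Conditions under which an optimal value is submodular in a parameter go back to Topkis [21], and necessary and sufficient conditions in related settings appear in [6]. For our set, the condition is the absence of conflict.

**Theorem 5.1** *All functions $f_{\mathbf c}$ are submodular for all choices of scenarios if and only if $\kappa=0$. If $\kappa=0$, then the following hold.*

(i) *If each scenario is satisfied by some point of $X$, then $\operatorname{conv}(\mathcal P)$ is described by $\mathbf 0\le\mathbf z\le\mathbf 1$ and the inequalities (7), over all $\mathbf c$ and $\pi$.*

(ii) *For rational data, optimization and separation over $\operatorname{conv}(\mathcal P)$ take time polynomial in the size of the model and the scenarios.*

*Proof* Suppose that $\kappa\ge1$, and consider the face from Proposition 4.1. At least two different sets $V$ of enforced scenarios occur on it. None of these sets contains another, because (6) is tight and has positive coefficients. Let $(\mathbf c,\mathbf f)$ be an objective whose minimizers form this face. The sets $V$ are the minimizers of $f_{\mathbf c}(V)+\sum_{j\notin V}f_j$. The minimizers of a submodular function are closed under union, so $f_{\mathbf c}$ is not submodular.

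Now suppose that $\kappa=0$. Choose $B\subseteq[t]$ such that the coordinates in $B$ parametrize $\operatorname{aff}(AX)$ bijectively. Each other row is an affine function $\alpha_i$ of $\mathbf y=A_B\mathbf x$. Apply Lemma 2.1 to $L_X$, with the equation of row $i$ listed first. It shows that $\alpha_i$ is $\emptyset$-simple, that is, a nondecreasing function of at most one coordinate.

On the full-dimensional polyhedron $Y=A_BX$, define

$$
\varphi(\mathbf y)=\min\{\mathbf c^\top\mathbf x:\mathbf x\in X,\ A_B\mathbf x=\mathbf y\}.
$$

This function is convex, continuous and piecewise affine. Call a common facet of two of its maximal linearity regions a *wall*. Each wall is $A_BF$, where $F$ is the face of $X$ that minimizes $\mathbf c^\top\mathbf x-\boldsymbol\omega^\top A_B\mathbf x$ for some $\boldsymbol\omega$. Each facet of $Y$ is also the image of a face of $X$.

Let $\boldsymbol\lambda$ be normal to a wall or a facet $A_BF$. Apply Lemma 2.1 to $L_F$, with $\boldsymbol\lambda^\top\mathbf v_B=0$ listed first. It shows that $\boldsymbol\lambda$ has at most one positive and at most one negative entry. For the facets, this implies that $Y$ is closed under $\vee$ and $\wedge$.

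Next, let $\mathbf d,\mathbf d'\ge\mathbf 0$ have disjoint supports, and let $O$ be the open convex set of all $\mathbf y$ with $\mathbf y,\mathbf y+\mathbf d'\in\operatorname{int}Y$. For almost all $\mathbf y\in O$, the segment from $\mathbf y$ to $\mathbf y+\mathbf d'$ changes linearity region only by crossing the relative interior of a wall transversally. At such a crossing, $\nabla\varphi$ changes by a normal $\boldsymbol\lambda$ of the wall, and $\boldsymbol\lambda^\top\mathbf d'>0$ by convexity. The only positive entry of $\boldsymbol\lambda$ is therefore in $\operatorname{supp}(\mathbf d')$, and so $\boldsymbol\lambda^\top\mathbf d\le0$. Hence the continuous piecewise affine function $\varphi(\mathbf y+\mathbf d')-\varphi(\mathbf y)$ is nonincreasing along $\mathbf d$ on $O$.

For $\mathbf y,\mathbf y'\in\operatorname{int}Y$, apply this at $\mathbf y\wedge\mathbf y'$, with $\mathbf d=\mathbf y-\mathbf y\wedge\mathbf y'$ and $\mathbf d'=\mathbf y'-\mathbf y\wedge\mathbf y'$. We obtain

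$$
\varphi(\mathbf y\vee\mathbf y')+\varphi(\mathbf y\wedge\mathbf y')\le\varphi(\mathbf y)+\varphi(\mathbf y').
$$

By continuity, this holds on all of $Y$. Let $\mathbf y$ and $\mathbf y'$ be optimal for $V$ and $V'$. Since all rows are $\emptyset$-simple, $\mathbf y\vee\mathbf y'$ is feasible for $V\cup V'$, and $\mathbf y\wedge\mathbf y'$ is feasible for $V\cap V'$. Thus $f_{\mathbf c}$ is submodular.

If each scenario is feasible, submodularity makes $f_{\mathbf c}$ finite, and (i) follows from the results quoted above. For (ii), fix $z_j=1$ for each infeasible scenario. Optimization is then submodular minimization, in which each function value is a linear program. Both this problem and the associated separation problem are solvable in polynomial time [9]. □

Part (ii) fails as soon as there is one conflict, unless P = NP.

**Theorem 5.2** *For every $k\ge1$, there is a model with $\kappa=1$ and $6k$ rows, together with $4k^2$ scenarios, such that $\mathrm{xc}(\operatorname{conv}(\mathcal P))\ge1.5^k$. In this model $A$ is the identity, and $X$ is defined by bounds, difference constraints and one equation $y+y'=0$. Linear optimization over these sets, with $k$ part of the input, is NP-hard.*

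*Proof* Let $C=2^k$ and $c_l=2^{k-l}$. For $l\in[k]$, take six variables $y_l,\ y'_l,\ s_{l+},\ s_{l-},\ s'_{l+},\ s'_{l-}$ in $[-C,C]$. Let $X$ be defined by these bounds, the equation $y_1+y_1'=0$, and

$$
\begin{aligned}
&s_{l\pm}\ge y_l,\qquad s'_{l\pm}\ge y'_l && (l\le k),\\
&y_{l+1}\ge\max\{y_l,y'_l\}-c_l,\qquad y'_{l+1}\le\min\{y_l,y'_l\}+c_l && (l<k).
\end{aligned}
$$

Each space $L_F[I]$ is obtained by imposing the homogeneous equation for $y_1+y'_1$ on a space spanned by 0/1 vectors with disjoint supports. If $L_F[I]$ is conflicting, each of these vectors must involve $y_1$ or $y'_1$. So there are at most two of them, and $\dim L_F[I]\le1$. Thus $\kappa\le1$.

Define $2k$ requirements:

$$
(l,+):\ y_l\ge1,\ s_{l+}\ge C,\ s'_{l+}\ge C;\qquad\quad (l,-):\ y'_l\ge1,\ s_{l-}\ge C,\ s'_{l-}\ge C .
$$

For each ordered pair $e,e'$ of requirements, create a scenario that imposes both. Write $q_{ee'}=1-z_{ee'}$ and $q_e=q_{ee}$.

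We tighten inequalities for $l=1,\dots,k$ in turn. Assume that $y_l+y'_l=0$ on the retained points. Then $q_{(l,+)}+q_{(l,-)}\le1$ is valid; tighten it. Next, the inequalities

$$
s_{l+}+s_{l-}\ge C+y_l,\qquad s'_{l+}+s'_{l-}\ge C+y'_l
$$

are valid; tighten them. If $q_{(l,+)}=1$, then $s_{l-}=y_l\ge1$ and $s'_{l+}=C$. If $q_{(l,-)}=1$, then $s_{l-}=C$ and $s'_{l+}=-y_l\ge1$. In both cases,

$$
|y_l|=s_{l-}+s'_{l+}-C .
$$

For $l<k$, the constraints $y_{l+1}\ge|y_l|-c_l$ and $y'_{l+1}\le c_l-|y_l|$ are therefore valid *linear* inequalities. Tightening them gives $y_{l+1}+y'_{l+1}=0$, which continues the induction.

Exactly $k$ requirements now hold at each retained point. So $\sum_{e,e'}q_{ee'}\le k^2$ is valid, and tightening it gives $q_{ee'}=q_eq_{e'}$.

Every sign pattern $\boldsymbol\sigma\in\{-1,1\}^k$ occurs on the resulting face. Indeed, put $y_k=\sigma_k$ and $y_l=\sigma_l(y_{l+1}+c_l)$ for $l<k$. By induction, $1\le\sigma_ly_l\le2^{k-l+1}-1$, and the tightened inequalities determine feasible values of the other variables. In particular, the requirements $(1,+)$ and $(1,-)$ are feasible separately but not together. So $\kappa=1$, by Theorem 5.1.

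The face thus projects onto the correlation polytope $\operatorname{conv}\{\mathbf u\mathbf u^\top:\mathbf u\in\{0,1\}^k\}$, whose extension complexity is at least $1.5^k$ [13]. Optimization over that polytope includes the maximum cut problem. The basic points are half-integral and bounded by $C$, and we used $O(k)$ tightening steps. The lexicographic weights from the proof of Corollary 4.1(ii) therefore have polynomial encoding length. This proves NP-hardness. □

*Remark 5.1* Theorem 5.2 shows that the constant $c_2$ in Theorem 1.1 cannot be bounded by a polynomial in the size of the model, even for $\kappa=1$.

## 6 Future directions

For a fixed model, the conflict dimension determines the exponent of ideal formulations up to a constant factor. Several questions remain.

- The leading terms of our two exponents differ by a factor of eight. The lower one is attained, and we do not know the best constant in the upper one.
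- For $\kappa=0$, our formulation is linear in $m$ but may be exponential in the size of the model. We do not know whether a formulation polynomial in both exists.
- Our results exclude the knapsack row. That row couples the mixing sets even when $\kappa=0$, so it calls for a different parameter.

## Appendix A. Proof of Lemma 4.1

The argument follows the junta method of [3,16]. Its last step is a form of Chang's lemma [5], which we prove directly.

*Proof* Let $\sigma=\mathrm{xc}(Q_{k,N})$, so that $1\le\sigma\le N^k$. For $\boldsymbol\xi\in\{0,1\}^{[k]\times[N]}$ and $\mathbf u\in[N]^k$, write $\boldsymbol\xi_{\mathbf u}=(\xi_{1u_1},\dots,\xi_{ku_k})$. On $\{0,1\}^k$, let $f(\mathbf w)=(w_1+\dots+w_k-1)^2$, so that $0\le f\le k^2$.

For fixed $\boldsymbol\xi$, the value $f(\boldsymbol\xi_{\mathbf u})$ is a nonnegative affine function of the vertex $\boldsymbol\delta^{\mathbf u}(\boldsymbol\delta^{\mathbf u})^\top$. By Yannakakis' factorization theorem [22],

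$$
f(\boldsymbol\xi_{\mathbf u})=\sum_\rho b_\rho(\mathbf u)\,h_\rho(\boldsymbol\xi), \tag{8}
$$

with at most $\sigma+1$ terms and nonnegative functions $b_\rho,h_\rho$. Drop the zero terms, and scale so that $\mathbb Eh_\rho=1$ for uniformly random $\boldsymbol\xi$. Then $\sum_\rho b_\rho(\mathbf u)\le k^2$.

Let $h_{\rho,\mathbf u}(\mathbf w)=\mathbb E[h_\rho\mid\boldsymbol\xi_{\mathbf u}=\mathbf w]$, which is at most $2^k$. Conditioning (8) gives $f=\sum_\rho b_\rho(\mathbf u)h_{\rho,\mathbf u}$. Apply the linear functional

$$
\Psi(g)=\sum_{i=1}^kg(\mathbf e_i)-g(\mathbf 0),
$$

which satisfies $\Psi(f)=-1$.

Let $\varepsilon=2^{-k-1}k^{-2}$ and $H=(\sigma+1)/\varepsilon$. If $\max h_\rho>H$, then (8) gives $b_\rho(\mathbf u)\le k^2/H$. All such terms together contribute at least $-(\sigma+1)2^kk^2/H=-1/2$ to $\Psi(f)$. So we can assign to each $\mathbf u$ an index $\rho$ with $\max h_\rho\le H$ and $\Psi(h_{\rho,\mathbf u})\le-1/(2k^2)$. Since $h_{\rho,\mathbf u}\ge0$, it follows that

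$$
h_{\rho,\mathbf u}(\mathbf 0)-h_{\rho,\mathbf u}(\mathbf e_i)\ge\frac1{2k^2}\qquad\text{for every } i\in[k]. \tag{9}
$$

For $T\subseteq[k]\times[N]$, let $\psi_T(\boldsymbol\xi)=(-1)^{\sum_{e\in T}\xi_e}$ and $\hat h_\rho(T)=\mathbb E[h_\rho\psi_T]$. The left side of (9) equals $2\sum_T\hat h_\rho(T)$, summed over the $2^{k-1}$ subsets of $\{(1,u_1),\dots,(k,u_k)\}$ that contain $(i,u_i)$. One of these coefficients is at least $\varepsilon$.

Let $E_\rho$ be the union of all sets $T$ with $|T|\le k$ and $\hat h_\rho(T)\ge\varepsilon$. We have shown that $(i,u_i)\in E_\rho$ for every $i$. Hence at most $|E_\rho|^k$ vectors $\mathbf u$ are assigned to $\rho$.

To bound $|E_\rho|$, greedily choose such sets $T_1,\dots,T_a$, each containing an element outside the earlier ones, until they cover $E_\rho$. Then $|E_\rho|\le ka$, and $\psi_{T_1},\dots,\psi_{T_a}$ are independent uniform signs. Let $\Sigma$ be their sum. Jensen's inequality for the density $h_\rho$ gives

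$$
e^{\varepsilon^2a}\le e^{\varepsilon\,\mathbb E[h_\rho\Sigma]}\le\mathbb E[h_\rho e^{\varepsilon\Sigma}]\le He^{\varepsilon^2a/2}.
$$

Thus $|E_\rho|\le2k\varepsilon^{-2}\ln H$. Counting the vectors $\mathbf u$ yields

$$
N^k\le(\sigma+1)\,(2k\varepsilon^{-2}\ln H)^k .
$$

For fixed $k$, the quantity $\ln H$ is at most a constant times $\log N$. The lemma follows. □

## Appendix B. Proof of Proposition 4.2

The lower bound follows from Theorem 1.1. For the upper bound, we adapt the space partitions developed for Klee's measure problem by Overmars and Yap [20] and Chan [4].

*Proof* Each scenario requires $\mathbf x$ to lie in a box. Consider a finite grid $D=D_1\times\dots\times D_d$ and a family $\mathcal B$ of boxes. For $\mathbf x\in D$, form the vector of the indicators of $x_i=a$, for $i\in[d]$ and $a\in D_i$, and the indicators of $\mathbf x\in\beta$, for $\beta\in\mathcal B$. Let $T(D,\mathcal B)$ be the convex hull of these vectors.

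If $D_i$ consists of 0, 1 and the scenario endpoints in $[0,1]$, then all basic points lie on the grid. We obtain $\operatorname{conv}(\mathcal P)$ from $T(D,\mathcal B)$ by writing $\mathbf x$ linearly in the indicators and requiring $1-z_j$ to lie between 0 and the coordinate of box $j$. So it suffices to bound $\mathrm{xc}(T(D,\mathcal B))$.

A box *cuts* coordinate $i$ if its $i$th interval contains some but not all of $D_i$. Let $S(\nu)$ be the largest value of $\mathrm{xc}(T(D,\mathcal B))$ with $|\mathcal B|\le\nu$ and all $|D_i|\le2\nu+1$. We claim that for any $D$ and $\mathcal B$, if at most $\nu$ boxes cut two or more coordinates, then

$$
\mathrm{xc}(T(D,\mathcal B))\le S(\nu)+\sum_i|D_i|. \tag{10}
$$

Indeed, the indicators of the other boxes are affine in the coordinate indicators, so these boxes can be removed. The remaining boxes divide each $D_i$ into at most $2\nu+1$ intervals, within which they distinguish no two values. Merge each interval into one value. To recover the original polytope, split each merged indicator into nonnegative parts. This is exact, because values can be drawn within the merged intervals independently and in the prescribed proportions.

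Fix an integer $\rho>d$. For any family of $\nu'$ boxes, we can split $D_i$ at fewer than $2\rho$ gaps so that each resulting interval is cut by at most $\nu'/\rho$ of the boxes. To see this, mark the gaps at which the boxes begin or end; there are at most $2\nu'$ marks. Scan the gaps in order, and split whenever the number of marks since the last split exceeds $\nu'/\rho$.

Now take an instance with at most $\nu$ boxes, and split the coordinates $i=1,\dots,d$ in turn. In each current subgrid, apply the preceding step to two families: all the boxes, and the at most $(i-1)\nu/\rho$ boxes that cut an earlier coordinate. This produces at most $4\rho$ intervals. In each of them, at most $\nu/\rho$ boxes cut coordinate $i$, and at most $(i-1)\nu/\rho^2$ cut both $i$ and an earlier coordinate.

We end with at most $(4\rho)^d$ subgrids. In each, at most $d^2\nu/\rho^2$ boxes cut two or more coordinates. By (10) and Balas' theorem,

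$$
S(\nu)\le(4\rho)^d\Big(S(d^2\nu/\rho^2)+d(2\nu+1)+1\Big).
$$

Hence $S(\nu)=O(\nu^{\omega})$, where $\omega=d\log(4\rho)/\log(\rho^2/d^2)>1$. As $\rho\to\infty$, the exponent $\omega$ tends to $d/2$. One more application of (10), with $\nu=m$, completes the proof. □

## References

1. Atamtürk, A., Nemhauser, G.L., Savelsbergh, M.W.P.: The mixed vertex packing problem. Math. Program. **89**, 35–53 (2000)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
3. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4) (2016)
4. Chan, T.M.: Klee's measure problem made easy. In: Proceedings of FOCS (2013)
5. Chang, M.-C.: A polynomial bound in Freiman's theorem. Duke Math. J. **113**, 399–419 (2002)
6. Chen, X., Long, D.Z., Qi, J.: Preservation of supermodularity in parametric optimization: necessary and sufficient conditions on constraint structures. Oper. Res. **69**, 1–12 (2021)
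7. Davarnia, D., Rahimian, H.: A unifying convexification framework for chance-constrained programs with finite support via bilinear formulations over a simplex. arXiv:2510.15861 (2025)
8. Gajarský, J., Hliněný, P., Tiwary, H.R.: Parameterized extension complexity of independent set and related problems. arXiv:1511.08841 (2015)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Günlük, O., Pochet, Y.: Mixing mixed-integer inequalities. Math. Program. **90**, 429–457 (2001)
11. Hochbaum, D.S., Naor, J.: Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM J. Comput. **23**, 1179–1192 (1994)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
13. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
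14. Kılınç-Karzan, F., Küçükyavuz, S., Lee, D.: Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens. Math. Program. **195**, 283–326 (2022)
15. Küçükyavuz, S.: On mixing sets arising in chance-constrained programming. Math. Program. **132**, 31–56 (2012)
16. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC (2015). Numbering as in arXiv:1411.6317
17. Liu, X., Kılınç-Karzan, F., Küçükyavuz, S.: On intersection of two mixing sets with applications to joint chance-constrained programs. Math. Program. **175**, 29–68 (2019)
18. Luedtke, J., Ahmed, S., Nemhauser, G.L.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. **122**, 247–272 (2010)
19. Niu, A., Dey, S., Günlük, O., Lee, J.: Boxing problem. arXiv:2610.38085 (2026)
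20. Overmars, M.H., Yap, C.-K.: New upper bounds in Klee's measure problem. SIAM J. Comput. **20**, 1034–1045 (1991)
21. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
22. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
23. Yu, Q., Küçükyavuz, S.: Convexification of classes of mixed-integer sets with L$^\natural$-convexity. arXiv:2511.19754 (2025)
24. Zhao, M., Huang, K., Zeng, B.: A polyhedral study on chance constrained program with random right-hand side. Math. Program. **166**, 19–64 (2017)
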